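\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Sp}{{\mathbb S}^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Phaseless inverse source scattering with two reference strengths: the exact loss of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Liu and Zhang recover the far field pattern of an acoustic source with Lipschitz stability from three intensities, measured with a reference point source of three non-collinear strengths. We determine what is lost when only two strengths are used. The sources are independent of the frequency, lie in a given bounded open set and have $L^2$ norm at most $M$. The noise $\eps$ and the error are measured in the maximum norm on a fixed frequency band. If the line through the two strengths has distance $\rho>0$ from the origin, the optimal error has the exact order
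\[
\eps\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{m}.
\]
The exponent $m$ is an integer. It does not depend on the band, and it jumps when $M/\rho$ crosses explicit thresholds given by Christoffel functions. The formula follows from a theorem for any finite family of smooth reference fields that nowhere all coincide. No pair of smooth references gives a fixed exponent for all $M$. For full aperture data and sources in a ball separated from the reference point, we also find the growth of $m$ and the H\"older exponents that appear when $\rho$ tends to zero with $\eps$.

\vspace{.2in}\noindent {\bf Keywords:} phaseless data; phase retrieval; reference point source; optimal stability; Christoffel function.

\vspace{.2in}\noindent {\bf AMS subject classifications:} 35R30, 78A46, 41A17, 42B10
\end{abstract}

\section{Introduction}

In acoustic and optical imaging one often has to identify a source from the intensity of its radiation alone. A standard way to recover the phase is to let the unknown field interfere with known ones. Ji, Liu and Zhang \cite{JLZ} use a point source at a fixed position and give it three non-collinear complex strengths. Each value of the far field pattern is then the intersection of three circles, and its recovery is Lipschitz stable \cite[Lemma 2.1, Theorem 2.2]{JLZ}. Related stable formulas, also with three intensities for each value, are given in \cite{ZGLL,ZGSW}. This paper asks how much of that stability survives without the third intensity.

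Much is known about uniqueness with fewer data. In one dimension, the intensities with and without a known reference leave at most two solutions \cite{KST,Beinert}. Novikov and Sivkin \cite{NS} and Hohage, Novikov and Sivkin \cite{HNS} give uniqueness results and reconstruction methods for one or two intensities under separation conditions on the supports. Novikov and Xu \cite{NX} show that one intensity may fail at smaller separation. Two-step phase-shifting holography \cite{Meng} works with two intensities when the reference is strong enough to single out one intersection of the two circles. In finite dimensions, injective affine phase retrieval is automatically Lipschitz stable on compact sets \cite{GSWX}, while phase retrieval by frames in infinite dimensions is never uniformly stable \cite{CCD}. We know of no earlier determination of the modulus of continuity for two references that do not dominate the unknown field.

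We now formulate the problem. Let $\Om\subset\R^n$, $n\geq2$, be bounded, open and nonempty. We write $\|\cdot\|$ for the norm of the complex space $L^2(\Om)$, and $B_M:=\{f:\|f\|\leq M\}$ for $M>0$. In the normalization of \cite{JLZ}, the far field pattern of the source $f$ at wave number $k$ and in the direction $\theta$ is $\wh f(k\theta)$, where
\[
\wh f(\xi):=\int_\Om e^{-i\xi\cdot y}f(y)\,dy .
\]
Fix $0<k_-<k_+$. The set $\Theta$ of observation directions is either $\Sp$ (\emph{full aperture}) or a nonempty finite subset of $\Sp$ (\emph{sparse data}). Put
\[
A:=\{k\theta:\ k_-\leq k\leq k_+,\ \theta\in\Theta\},\qquad \|F\|_A:=\max_A|F|.
\]
The \emph{references} are known complex functions $R_1,\dots,R_J$, $J\geq2$, which are smooth near $A$. A point source of strength $\tau$ at $z$ gives the reference $\tau e^{-i\xi\cdot z}$.

\medskip
{\bf (IP)}: {\em Given that $f\in B_M$, recover $\wh f$ on $A$ from the intensities $|\wh f+R_j|^2$, $j=1,\dots,J$, known on $A$ up to an error $\eps$.}
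\medskip

The stability of {\bf (IP)} at one source and on the whole class is described by
\begin{align*}
\om(\eps;f)&:=\sup\Big\{\|\wh f-\wh g\|_A:\ g\in B_M,\ \max_j\big\||\wh f+R_j|^2-|\wh g+R_j|^2\big\|_A\leq\eps\Big\},\\
\om(\eps)&:=\sup_{f\in B_M}\om(\eps;f).
\end{align*}
Every method has worst case error at least $\om(\eps)/2$, and any source in $B_M$ that fits the data gives an error at most $\om(2\eps)$. In \cite{JLZ} the noise is added to the moduli $|\wh f+R_j|$ and not to their squares. We denote the corresponding version of $\om$ by $\om^\flat$. Since the fields are bounded,
\begin{equation}\label{flat}
\om^\flat(\eps)\leq\om(C\eps).
\end{equation}
Throughout, $\eps$ is small and
\[
N:=\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
The letters $c,C$ denote positive constants independent of $\eps$, and $\asymp$ means equality up to such constants.

Our main result is Theorem \ref{main}. It concerns two strengths at one position, lying on a line at distance $\rho>0$ from the origin of the complex plane, and states that
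\[
\om(\eps)\asymp\eps N^m,\qquad m=\#\{\nu\geq1:\ \rho\Lambda_\nu\leq M\}<\infty .
\]
The numbers $\Lambda_\nu$ are computed from the moments of $\Om$ about the reference point. The case $m=0$ is exactly the strong reference regime $M|\Om|^{1/2}<\rho$. Outside it Lipschitz stability fails, but only by an integer power of $N$.

The tools are classical. The number $N$ is the order of the polynomial degree needed to approximate a function of exponential type to accuracy $\eps$, as in the entropy estimates of \cite{KT}. Our upper bound is a polynomial division inequality in the tradition of Schur and Goetgheluck \cite{BE,Goet}, combined with the linearization at the midpoint used in \cite{GSWX}. What we add is a construction of sources attaining this bound in the nonlinear problem, and the computation of the exponent.

Section \ref{general} determines $\om$ for general references. Section \ref{number} shows that three references are necessary for Lipschitz stability on all the classes $B_M$, and finds the modulus for the data with two reference positions in \cite[Theorem 3.2]{JLZ}. Section \ref{two} proves the main result. Section \ref{examples} treats sources in a ball, including the limit $\rho\to0$.

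\section{Phase retrieval with general references}\label{general}

\subsection{Far field patterns and polynomials}

Let $|P|_1$ be the sum of the moduli of the coefficients of a polynomial $P$. This norm is submultiplicative. If $E\subset\R^n$ is bounded and measurable with nonempty interior, then for $D\geq1$ and $\deg P\leq D$,
\begin{equation}\label{coef}
|P|_1\leq C^D\|P\|_{L^2(E)},\qquad \sup_E|P|\leq C^D|P|_1 ,
\end{equation}
with $C$ depending only on $E$. The first inequality follows by expanding $P$ in Legendre polynomials on a cube inside $E$. Since $N\log N\sim\log(1/\eps)$, Stirling's formula gives
\begin{equation}\label{stirling}
C^N=\eps^{o(1)},\qquad l!=\eps^{-l/N+o(1)}\quad\mbox{uniformly for }0\leq l\leq3N .
\end{equation}
We put $L:=\lceil2N\rceil$ and write $F_L$ for the Taylor polynomial of $F$ at the origin consisting of the terms of degree less than $L$.

\begin{lemma}\label{poly}
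{\rm (i)} Given $\xi_0\in\R^n$, $D\geq1$ and numbers $c_\alpha$, $|\alpha|<D$, there is $h\in L^2(\Om)$ with $\pa^\alpha\wh h(\xi_0)=c_\alpha$ and $\|h\|\leq C^D\max|c_\alpha|$.

{\rm (ii)} For small $\eps$ and all $h\in L^2(\Om)$ we have $\|\wh h-(\wh h)_L\|_A\leq\eps^{3/2}\|h\|$.

{\rm (iii)} Fix $C_0$. If $\eps$ is small, $\deg P=D\leq N/4$ and $|P|_1\leq C_0^N$, then there is $h\in L^2(\Om)$ with
\[
\|h\|\leq C^ND!\leq\eps^{-1/3},\qquad \|\wh h-P\|_A\leq\eps .
\]
\end{lemma}

\begin{proof}
(i) Consider the linear functional $(-iy)^\alpha\mapsto c_\alpha$ on the polynomials of degree less than $D$. By \eqref{coef}, its norm with respect to $L^2(\Om)$ is at most $C^D\max|c_\alpha|$. Represent it as $Q\mapsto\int_\Om QK\,dy$ with $K$ of the same norm, and take $h=e^{i\xi_0\cdot y}K$.

(ii) Taylor's formula for $e^{-i\xi\cdot y}$ bounds the left side by $C^L\|h\|/L!=\eps^{2+o(1)}\|h\|$.

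(iii) By (i) at $\xi_0=0$ there is $h$ with $(\wh h)_L=P$ and $\|h\|\leq C^LD!\,|P|_1$. Now use \eqref{stirling} and (ii).
\end{proof}

\subsection{The order of degeneracy}

For a source $f$ put
\[
u_j:=\wh f+R_j,\qquad \Delta_f:=\big(\im(u_j\ov{u_{j'}})\big)_{1\leq j,j'\leq J}.
\]
This matrix vanishes at $\xi$ exactly when $\wh f(\xi)$ and the centers $-R_j(\xi)$ of the circles lie on one line. The loss of stability depends on the order of this vanishing. At the edges of the band, the order must be measured with a different scale in the radial direction. For $\xi_0\in A$ define $\sigma\geq0$ by
\[
\sigma(\xi)^2:=\begin{cases}|\xi-\xi_0|^2,&k_-<|\xi_0|<k_+,\\
|\xi-\xi_0|^2+\big||\xi|^2-|\xi_0|^2\big|,&|\xi_0|\in\{k_-,k_+\}.\end{cases}
\]
In both cases $\sigma^2$ agrees on $A$ with a real quadratic polynomial. For a smooth scalar or vector function $W$, let $\ord_{\xi_0}W$ be the supremum of the integers $\nu\geq0$ such that $W=O(\sigma^\nu)$ on $A$. Put
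\[
\mu(f):=\sup_{\xi_0\in A}\ord_{\xi_0}\Delta_f,\qquad m(M):=\sup_{f\in B_M}\mu(f).
\]

A change of variables removes the edges. Let $X:=(\R/2\pi\Z)\times\Theta$ with the product metric. For sparse data this is a disjoint union of circles. Define $\Pi:X\to A$ by
\[
\Pi(t,\theta):=k(t)\theta,\qquad k(t):=\frac{k_++k_-}{2}+\frac{k_+-k_-}{2}\cos t .
\]
If $\xi_0=\Pi(p)$, then $\Pi$ maps neighborhoods of $p$ onto neighborhoods of $\xi_0$ in $A$, and $\sigma(\Pi(q))$ is comparable to $\dist(p,q)$ for $q$ near $p$. Hence $\ord_{\xi_0}W$ is the ordinary order of vanishing of $W\circ\Pi$ at $p$.

Let $\mathcal F:=\{\wh f|_A:f\in B_M\}$ with the maximum norm. Note that $\Delta_f|_A$ and $\mu(f)$ depend only on $\wh f|_A$.

\begin{lemma}\label{compact}
The space $\mathcal F$ is compact, and $\{\mu\leq m\}$ is open in $\mathcal F$ for each integer $m\geq0$. On a compact subset of $\{\mu\leq m\}$ we have, with uniform constants $c,r_0>0$,
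\begin{equation}\label{notsmall}
\max_{\dist(p,q)\leq r}|\Delta_f(\Pi(q))|\geq cr^m,\qquad p\in X,\quad 0<r\leq r_0 .
\end{equation}
If $\ord_{\xi_0}\Delta_f<\infty$ for all $f\in B_M$ and $\xi_0\in A$, then $m(M)<\infty$.
\end{lemma}

\begin{proof}
The derivatives of $\wh f$ of each order are bounded uniformly for $f\in B_M$, and $B_M$ is weakly compact. By the Arzel\`a--Ascoli theorem, $\mathcal F$ is compact, and convergence in $\mathcal F$ implies convergence of $\Delta_f\circ\Pi$ with all derivatives.

Take the Taylor polynomial of degree $m$ of $\Delta_f\circ\Pi$ in normal coordinates at $p$, and let $\Gamma_m(f,p)$ be its maximum norm on the unit ball. The function $\Gamma_m$ is continuous on $\mathcal F\times X$. It is positive exactly when the order at $p$ is at most $m$. As $X$ is compact, $\{\mu\leq m\}$ is open, and $\Gamma_m$ is bounded away from zero over its compact subsets. On the ball of radius $r\leq1$, the Taylor polynomial has maximum at least $cr^m\Gamma_m$, by equivalence of norms on polynomials of degree at most $m$. The remainder is at most $Cr^{m+1}$, and \eqref{notsmall} follows.

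Under the last hypothesis, the increasing open sets $\{\Gamma_m>0\}$ cover $\mathcal F\times X$. One of them is therefore the whole space.
\end{proof}

\subsection{The modulus of continuity}

All the lower bounds in Sections \ref{general}--\ref{two} come from the following construction.

\begin{lemma}\label{lower}
Let $f\in B_M$, $\xi_0\in A$, and let $m\geq0$ be an integer with $m\leq\ord_{\xi_0}\Delta_f$. If $u_j(\xi_0)\neq0$ for some $j$, then $\om(\eps)\geq c\eps N^m$. The same bound then holds for $\om(\eps;f)$ if $\|f\|<M$, and for $\om^\flat(\eps)$ if $u_j(\xi_0)\neq0$ for all $j$.
\end{lemma}

\begin{proof}
We move $\wh f$ along the common tangent of the circles, in a narrow peak around $\xi_0$. Suppose that $u_1(\xi_0)\neq0$, and let $v$ be the Taylor polynomial of degree $m$ of $iu_1$ at $\xi_0$. Since $\re(iu_1\ov{u_j})=-\im(u_1\ov{u_j})$, we have
\begin{equation}\label{tangent}
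v(\xi_0)\neq0,\qquad |\re(v\ov{u_j})|\leq C\sigma^m\quad\mbox{on }A,\quad j=1,\dots,J .
\end{equation}
Put $l:=\lfloor N/(10m+10)\rfloor$ and
\[
\phi(x):=\frac{\sin((2l+1)\arcsin x)}{(2l+1)x}=\frac{(-1)^lT_{2l+1}(x)}{(2l+1)x},
\]
where $T_{2l+1}$ is the Chebyshev polynomial. Then $\phi$ is an even polynomial of degree $2l$ with $\phi(0)=1$ and $|\phi|_1\leq3^{2l+1}$. On $[-1,1]$ it satisfies $|\phi(x)|\leq1$ and $|x\phi(x)|\leq1/(2l+1)$. Thus $\Phi:=\phi(\sigma/\|\sigma\|_A)^m$ agrees on $A$ with a real polynomial of degree at most $2lm$, and
\begin{equation}\label{peak}
|\Phi|_1\leq C^N,\qquad \Phi(\xi_0)=1,\qquad \|\Phi\|_A\leq1,\qquad \|\sigma^m\Phi\|_A\leq CN^{-m}.
\end{equation}
The degree of $v\Phi$ is at most $m+N/5\leq N/4$. Lemma \ref{poly}(iii) gives $h$ with $\|h\|\leq\eps^{-1/3}$ and $\|\wh h-v\Phi\|_A\leq\eps$.

For a constant $c_0\in(0,1)$ set
\[
s:=c_0\eps N^m,\qquad f_1:=(1-\sqrt\eps)f,\qquad f_2:=f_1+sh .
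\]
If $\|f\|<M$, take $f_1:=f$ instead. Both sources lie in $B_M$ for small $\eps$, because $s\|h\|=o(\sqrt\eps)$. On $A$ we have $\wh f_1+R_j=u_j+O(\sqrt\eps)$. Therefore
\[
|\wh f_2+R_j|^2-|\wh f_1+R_j|^2=2s\,\Phi\re(v\ov{u_j})+O(s\sqrt\eps+s^2)=O(sN^{-m})
\]
by \eqref{tangent} and \eqref{peak}, with constants independent of $c_0$. For small $c_0$ the intensities differ by at most $\eps$. On the other hand, $|\wh f_2(\xi_0)-\wh f_1(\xi_0)|\geq s|v(\xi_0)|/2$. This proves the bounds for $\om(\eps)$ and $\om(\eps;f)$.

Suppose now that no $u_j(\xi_0)$ is zero. On a fixed neighborhood of $\xi_0$ the moduli $|\wh f_1+R_j|$ are bounded below, so the moduli differ there by $O(sN^{-m})$. On the rest of $A$ we have $\sigma\geq c$, and then $|\wh f_2-\wh f_1|=O(sN^{-m})$ by \eqref{peak}. This proves the bound for $\om^\flat$.
\end{proof}

We call the references \emph{admissible} if there is no point of $A$ at which they all take the same value.

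\begin{theorem}\label{modulus}
Let the references be admissible. If $m(M)<\infty$, then
\[
\om(\eps)\asymp\eps N^{m(M)},\qquad\mbox{and}\qquad \om(\eps;f)\asymp\eps N^{\mu(f)}\quad\mbox{for each $f$ with }\|f\|<M,
\]
where the constants in the second relation depend on $f$. If $m(M)=\infty$, then $\om(\eps)/(\eps N^m)\to\infty$ for every $m$.
\end{theorem}

\begin{proof}
By admissibility the $u_j$ have no common zero. All the lower bounds thus follow from Lemma \ref{lower}.

Let $m=m(M)<\infty$, and let the intensities of $f,g\in B_M$ differ by at most $\eps$. Put $H:=\wh f-\wh g$, $f_*:=(f+g)/2\in B_M$ and $w_j:=\wh f_*+R_j$. Then
\begin{equation}\label{mid}
|\wh f+R_j|^2-|\wh g+R_j|^2=2\re(H\ov{w_j}).
\end{equation}
The identity
\[
iH\im(w_j\ov{w_{j'}})=w_j\re(H\ov{w_{j'}})-w_{j'}\re(H\ov{w_j})
\]
now gives
\begin{equation}\label{product}
|H|\,|\Delta_{f_*}|\leq C\eps\quad\mbox{on }A .
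\end{equation}
By Lemma \ref{poly}(ii), $\|H-H_L\|_A\leq\eps$. The function $H_L\circ\Pi$ is a trigonometric polynomial of degree at most $L$ in $t$, and for full aperture also along each great circle in $\theta$. By Bernstein's inequality, its Lipschitz constant is at most $\sqrt2L\|H_L\|_A$. Hence $|H_L\circ\Pi|\geq\|H_L\|_A/2$ on the ball of radius $1/(3L)$ around a maximum point. By \eqref{notsmall}, this ball contains a point where $|\Delta_{f_*}\circ\Pi|\geq cL^{-m}$. Evaluating \eqref{product} there, we obtain
\[
\tfrac12\|H_L\|_A\leq\eps+C\eps L^m .
\]
Thus $\om(\eps)\leq C\eps N^m$.

Finally, fix $f$. By Lemma \ref{compact}, $\wh f|_A$ has a compact neighborhood in $\mathcal F$ on which $\mu\leq\mu(f)$. Since $\om(\eps)\to0$, this neighborhood contains $\wh f_*|_A$ for small $\eps$ and all $g$ as above. The same argument then applies with $m=\mu(f)$.
\end{proof}

\section{The number of references}\label{number}

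We first let $M$ grow. Let $\mathcal T$ be the array of the doubled signed areas
\[
\mathcal T_{jj'j''}:=\im\big((R_{j'}-R_j)\ov{(R_{j''}-R_j)}\big)
\]
of the triangles formed by the references, and put $m_*:=\sup_{\xi_0\in A}\ord_{\xi_0}\mathcal T$.

\begin{theorem}\label{three}
{\rm (i)} For admissible references, $\sup_Mm(M)=m_*$. In particular, $\om(\eps)=O(\eps)$ holds for every $M$ if and only if, at each point of $A$, some three of the references are not collinear.

{\rm (ii)} For any two smooth references and any integer $m\geq0$, there is $M$ such that both $\om(\eps)$ and $\om^\flat(\eps)$ are at least $c\eps N^m$.
\end{theorem}

\begin{proof}
(i) For every $f$ we have $\mathcal T_{jj'j''}=(\Delta_f)_{jj'}+(\Delta_f)_{j'j''}+(\Delta_f)_{j''j}$, so $m(M)\leq m_*$. Conversely, let $1\leq m\leq\ord_{\xi_0}\mathcal T$ be an integer. By Lemma \ref{poly}(i) there is $f$ with $\wh f=-R_1+O(|\xi-\xi_0|^m)$. Then $(\Delta_f)_{jj'}=\mathcal T_{1jj'}+O(\sigma^m)$, so $\mu(f)\geq m$. The second assertion follows from Theorem \ref{modulus}.

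(ii) If $R_1=R_2$ on $A$, replace $R_2$ by $R_1+1$. This only adds data. We may thus choose $\xi_0\in A$ with $R_1(\xi_0)\neq R_2(\xi_0)$. Take $f$ with $\wh f=-(R_1+R_2)/2+O(|\xi-\xi_0|^{m+1})$. Then $u_2=-u_1+O(\sigma^{m+1})$, and neither function vanishes at $\xi_0$. Lemma \ref{lower} applies with any $M>\|f\|$.
\end{proof}

The non-collinearity condition of \cite[Lemma 2.1]{JLZ} is therefore necessary for Lipschitz stability on all the classes $B_M$, even for methods that use the analyticity of the far field. It fails for the three intensities of \cite[Theorem 3.2]{JLZ}, which are measured with no reference and with one strength at two positions. Their modulus is as follows.

\begin{theorem}\label{positions}
Let $\Theta=\Sp$, $\tau\neq0$, $z_0\neq z_1$, and let
\[
R_1=0,\qquad R_2=\tau e^{-i\xi\cdot z_0},\qquad R_3=\tau e^{-i\xi\cdot z_1}.
\]
Then, for every $M>0$,
\[
\om(\eps)\asymp\om^\flat(\eps)\asymp\begin{cases}\eps N^2,&\mbox{if $k_-|z_1-z_0|$ or $k_+|z_1-z_0|$ belongs to $\pi\Z$},\\ \eps N,&\mbox{otherwise}.\end{cases}
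\]
\end{theorem}

\begin{proof}
Put $z:=z_1-z_0$. The nonzero entries of $\mathcal T\circ\Pi$ are $\pm|\tau|^2\sin\chi$ with $\chi(t,\theta)=k(t)\,\theta\cdot z$. They vanish for $\theta\perp z$. The critical points of $\chi$ are given by $\theta=\pm z/|z|$ and $\sin t=0$. At these points $|\chi|=k_\pm|z|$ and the Hessian of $\chi$ is not zero. So $m_*=2$ in the first case and $m_*=1$ in the second. The upper bounds follow from Theorems \ref{modulus} and \ref{three} and from \eqref{flat}.

Choose $\xi_0$ with $\ord_{\xi_0}\mathcal T=m_*$. Then $R_3(\xi_0)=\pm R_2(\xi_0)$. Take $f_0$ with $\wh f_0=R_2+O(|\xi-\xi_0|^2)$, and let $f=sf_0$ with $s\in(0,1)$ so small that $f\in B_M$. Up to $O(\sigma^2)$ we have
\[
u_1=sR_2,\qquad u_2=(1+s)R_2,\qquad u_3=R_3+sR_2 .
\]
None of these vanishes at $\xi_0$. Up to $O(\sigma^2)$, each entry of $\Delta_f$ is a constant multiple of $\im(R_2\ov{R_3})$. Lemma \ref{lower} gives the lower bounds.
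\end{proof}

\section{Two scattering strengths}\label{two}

We now place all the references at one point $z_0$, with distinct strengths $\tau_1,\dots,\tau_J$ on one line. For $J=2$ the last condition is automatic. Let $\rho$ be the distance of the line from the origin. The quantities $\om$ and $\om^\flat$ do not change if all fields are multiplied by the same unimodular function. We may therefore take $z_0$ as the origin of $\R^n$ and rotate the complex plane so that
\begin{equation}\label{normal}
R_j=\tau_j=b_j-i\rho,\qquad b_1,\dots,b_J\in\R\ \mbox{distinct}.
\end{equation}
These references are admissible, and
\begin{equation}\label{W}
(\Delta_f)_{jj'}=(b_{j'}-b_j)W_f,\qquad W_f:=\im\wh f-\rho .
\end{equation}
We have to find the smallest source for which $W_f$ vanishes to a given order.

For $\theta\in\Theta$, use orthonormal coordinates whose first axis is $\theta$. Give the multi-index $\alpha$ the weight $2\alpha_1+\alpha_2+\dots+\alpha_n$. For full aperture, let $I_\nu$ be the set of multi-indices of weight less than $\nu$. For sparse data, keep only those of the form $(\alpha_1,0,\dots,0)$. Let $\mathcal E_\nu(\theta)$ be the real span of the monomials $y^\alpha$ with $\alpha\in I_\nu$ and $|\alpha|$ even. This space does not depend on the other axes. For $\nu\geq1$ define
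\begin{equation}\label{Lambda}
\Lambda_\nu(\theta):=\max\{|Q(0)|:\ Q\in\mathcal E_\nu(\theta),\ \|Q\|=1\},\qquad \Lambda_\nu:=\min_{\theta\in\Theta}\Lambda_\nu(\theta).
\end{equation}
Thus $\Lambda_\nu(\theta)^{-2}$ is the Christoffel function of $\mathcal E_\nu(\theta)$ at the reference point. Equivalently, $\Lambda_\nu(\theta)^2$ is the diagonal entry for the constant monomial in the inverse of the Gram matrix $(\int_\Om y^{\alpha+\alpha'}dy)$. It is continuous in $\theta$, so the minimum exists. The sequence $\Lambda_\nu$ is nondecreasing, and $\Lambda_1=\Lambda_2=|\Om|^{-1/2}$.

\begin{lemma}\label{jets}
Let $W$ be smooth, $\xi_0=k\theta\in A$ and $\nu\geq1$. If $\ord_{\xi_0}W\geq\nu$, then $\pa^\alpha W(\xi_0)=0$ for all $\alpha\in I_\nu$. The converse holds if $k\in\{k_-,k_+\}$.
\end{lemma}

\begin{proof}
For $k_-<k<k_+$ the assertion is clear, since $|\alpha|<\nu$ on $I_\nu$. Let $k\in\{k_-,k_+\}$, and write $\xi=\xi_0+x\theta+\eta$ with $\eta\perp\theta$. Then $|\xi|^2-k^2=2kx+x^2+|\eta|^2$, so $\sigma^2$ is comparable to $|x|+|\eta|^2$ near $\xi_0$. For sparse data we have $\eta=0$ on $A$ near $\xi_0$, and both implications follow from Taylor's formula in $x$.

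For full aperture, a monomial in $(x,\eta)$ of weight $w$ is $O(\sigma^w)$. Taylor's formula then gives the converse implication. For the direct one, suppose that the lowest weight $w$ occurring in the Taylor series of $W$ is less than $\nu$. Let $P\neq0$ be the sum of the terms of that weight. The pairs $(x,\eta)$ for which $2kx+|\eta|^2$ is positive (if $k=k_-$) or negative (if $k=k_+$) form a nonempty open set. Choose one with $P(x,\eta)\neq0$. For small $t>0$, the point $\xi_0+t^2x\theta+t\eta$ lies in $A$. There $\sigma=O(t)$ and $W=t^wP(x,\eta)+O(t^{w+1})$. Hence $\ord_{\xi_0}W\leq w<\nu$.
\end{proof}

\begin{theorem}\label{main}
Let the references be given by \eqref{normal} with $\rho>0$, and let the data be of full aperture or sparse. For every $M>0$, the number
\[
m:=\#\{\nu\geq1:\ \rho\Lambda_\nu\leq M\}
\]
is finite, and
\[
\om(\eps)\asymp\eps\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^m .
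\]
The same holds for $\om^\flat$ if $M$ is not one of the thresholds $\rho\Lambda_\nu$. In particular, $\om(\eps)=O(\eps)$ if and only if $M|\Om|^{1/2}<\rho$. Otherwise $m\geq2$.
\end{theorem}

\begin{proof}
The function $k\mapsto W_f(k\theta)$ is real analytic on $\R$. By the Riemann--Lebesgue lemma it tends to $-\rho\neq0$ as $k\to\infty$, so it has no zero of infinite order. By \eqref{W} and Lemmas \ref{jets} and \ref{compact}, $m(M)$ is finite. We claim that, for $\nu\geq1$,
\begin{equation}\label{claim}
m(M)\geq\nu\quad\Longleftrightarrow\quad\rho\Lambda_\nu\leq M .
\end{equation}
This gives $m(M)=m$, and the assertions about $\om$ then follow from Theorem \ref{modulus}.

For $\xi_0=k\theta$ we have
\begin{equation}\label{moments}
\pa^\alpha W_f(\xi_0)=\im\Big((-i)^{|\alpha|}\int_\Om y^\alpha e^{-i\xi_0\cdot y}f(y)\,dy\Big)-\rho\,\delta_{\alpha0}.
\end{equation}
Suppose that $f\in B_M$ and $\ord_{\xi_0}W_f\geq\nu$. By Lemma \ref{jets}, \eqref{moments} vanishes for $\alpha\in I_\nu$. The equations with $|\alpha|$ even say that
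\begin{equation}\label{even}
\im\int_\Om Q(y)e^{-i\xi_0\cdot y}f(y)\,dy=\rho\,Q(0),\qquad Q\in\mathcal E_\nu(\theta).
\end{equation}
By the Cauchy--Schwarz inequality, $\rho\Lambda_\nu\leq\rho\Lambda_\nu(\theta)\leq\|f\|\leq M$.

Conversely, let $\theta$ attain the minimum in \eqref{Lambda}. Let $K\in\mathcal E_\nu(\theta)$ be the reproducing kernel at the origin, so that $\int_\Om KQ\,dy=Q(0)$ for $Q\in\mathcal E_\nu(\theta)$ and $\|K\|=\Lambda_\nu$. Define
\begin{equation}\label{extremal}
\xi_0:=k_+\theta,\qquad f(y):=i\rho\,e^{i\xi_0\cdot y}K(y).
\end{equation}
This source has norm $\rho\Lambda_\nu$ and satisfies \eqref{even}. For odd $|\alpha|$, the expression in parentheses in \eqref{moments} is real. Thus \eqref{moments} vanishes for all $\alpha\in I_\nu$, and $\ord_{\xi_0}W_f\geq\nu$ by Lemma \ref{jets}. This proves \eqref{claim}.

The upper bound for $\om^\flat$ follows from \eqref{flat}. If $m=0$, the lower bound follows from Lemma \ref{lower} with $f=0$. If $m\geq1$ and $M$ is not a threshold, take the source \eqref{extremal} with $\nu=m$. It satisfies $\|f\|<M$ and $\wh f(\xi_0)=i\rho$. Choose $f_0$ with $\wh f_0=1+O(|\xi-\xi_0|^m)$. For small $s>0$, the source $f+sf_0$ lies in $B_M$, its function $W$ has order at least $m$ at $\xi_0$, and its fields satisfy $u_j(\xi_0)=b_j+s\neq0$. Lemma \ref{lower} completes the proof.
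\end{proof}

Theorem 2.2 of \cite{JLZ} is worded for three strengths with different arguments. This hypothesis has to be read as non-collinearity, as in Lemma 2.1 there. Indeed, $-1-i$, $-i$ and $1-i$ have different arguments, but by Theorem \ref{main} no method is Lipschitz stable for them once $M|\Om|^{1/2}>1$.

The high exponents are caused by exceptional sources. Fix $f$ with $\|f\|<M$. By Sard's theorem, almost every $\rho>0$ is a regular value of $\im\wh f\circ\Pi$. For such $\rho$, Theorem \ref{modulus} gives $\om(\eps;f)\asymp\eps N$ if $\im\wh f$ takes the value $\rho$ on $A$, and $\om(\eps;f)\asymp\eps$ if it does not.

\section{Examples and discussions}\label{examples}

We keep the normalization \eqref{normal}. In this section $\Om$ is the ball of radius $a$ centered at $de$, where $e\in\Sp$ and $\gamma:=d/a>1$.

\subsection{The exponent for a ball}

The polynomial
\[
Q_l(y):=T_l\Big(\frac{d^2+a^2-(y\cdot e)^2}{2da}\Big)
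\]
is even and has degree $2l$. The argument of $T_l$ lies in $[-1,1]$ on $\Om$ and equals $(\gamma+\gamma^{-1})/2$ at the origin. Hence
\begin{equation}\label{cheb}
\sup_\Om|Q_l|\leq1,\qquad \tfrac12\gamma^l\leq Q_l(0)\leq\gamma^l,\qquad |Q_l|_1\leq C^l .
\end{equation}
This growth is nearly extremal. Let $Q$ be a real even polynomial of degree at most $D$ whose restriction to the axis $\R e$ has degree at most $2l$. Then
\begin{equation}\label{growth}
|Q(0)|\leq\gamma^l\sup_\Om|Q|\leq C(D+1)^n\gamma^l\|Q\| .
\end{equation}
The first inequality is the extremal property of $T_l$, applied to $Q(se)$ as a polynomial in $s^2\in[(d-a)^2,(d+a)^2]$. For the second, Kellogg's inequality $\sup_\Om|\nabla Q|\leq a^{-1}D^2\sup_\Om|Q|$ \cite{Kellogg} shows that $|Q|$ is at least half its supremum on a subset of $\Om$ of measure at least $c(D+1)^{-2n}$.

\begin{theorem}\label{ball}
Let $m$ be the exponent of Theorem \ref{main} for this ball.

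{\rm (i)} For full aperture,
\[
m=\frac{4\log(M/\rho)}{\log(d/a)}+O\big(\log\log(M/\rho)\big),\qquad M/\rho\to\infty .
\]

{\rm (ii)} If $n=2$ and $\Theta$ consists of one direction perpendicular to $e$, then
\[
m=4\left\lfloor\frac{\pi a^2M^2}{\rho^2}\right\rfloor\qquad\mbox{for all }M,\rho>0 .
\]
\end{theorem}

\begin{proof}
Put $l:=\lfloor(\nu-1)/4\rfloor$.

(i) The monomials of $Q_l$ have weight at most $4l<\nu$ for every $\theta$, so $Q_l\in\mathcal E_\nu(\theta)$. The restriction to $\R e$ of an element of $\mathcal E_\nu(e)$ has degree at most $2l$. By \eqref{cheb} and \eqref{growth},
\[
c\gamma^{\nu/4}\leq\Lambda_\nu\leq C\nu^n\gamma^{\nu/4},
\]
and the formula follows.

(ii) The space $\mathcal E_\nu(\theta)$ is spanned by $U_0(y_1/a),U_2(y_1/a),\dots,U_{2l}(y_1/a)$, where the $U_j$ are the Chebyshev polynomials of the second kind. The area measure of the disc projects to $2\sqrt{a^2-y_1^2}\,dy_1$ on $(-a,a)$. These polynomials are therefore orthogonal in $L^2(\Om)$, with squared norm $\pi a^2$. Their values at zero are $\pm1$. Thus $\Lambda_\nu^2=(l+1)/(\pi a^2)=\lceil\nu/4\rceil/(\pi a^2)$.
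\end{proof}

\subsection{Strengths almost in line with the origin}

The exponent $m$ tends to infinity as $\rho\to0$. The last theorem shows how small $\rho$ must be for the loss to become a power of $\eps$. We use Mahler's inequality \cite{Mahler}: if $P,Q$ are polynomials in $n$ variables of degree at most $L$, then
\begin{equation}\label{mahler}
|P|_1|Q|_1\leq4^{nL}|PQ|_1 .
\end{equation}

\begin{theorem}\label{transition}
Let $\Theta=\Sp$, and fix the ball $\Om$, the bound $M$ and the numbers $b_j$ in \eqref{normal}. For $0<\rho\leq1$ put
\[
\beta:=\min\Big\{1,\ \frac{2\log(1/\rho)}{N\log(d/a)}\Big\},
\]
and put $\beta:=1$ for $\rho=0$. Then
\[
\om(\eps)=\eps^{1-\beta+o(1)}\qquad\mbox{as $\eps\to0$, uniformly for }0\leq\rho\leq1 .
\]
The same holds for $\om^\flat$ if no $b_j$ is zero. At $\rho=0$ it holds for $\om^\flat$ without this condition.
\end{theorem}

\begin{proof}
All constants and $o(1)$ terms below are uniform in $\rho$.

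\emph{Upper bound.} There is nothing to prove for $\beta=1$. Let $\beta<1$, so that $\rho=\gamma^{-\beta N/2}$. Let the intensities of $f,g\in B_M$ differ by $O(\eps)$, and let $H$ and $f_*$ be as in \eqref{mid}. With $V:=\im H$ and $W:=W_{f_*}$, that identity gives
\[
(\re\wh f_*+b_j)\re H+VW=O(\eps)\quad\mbox{on }A .
\]
Subtracting two of these relations, we get $\re H=O(\eps)$, and then $VW=O(\eps)$. By Lemma \ref{poly}(ii), $\|V_LW_L\|_A\leq C\eps$. Since $A$ has nonempty interior, \eqref{coef} and \eqref{mahler} yield
\begin{equation}\label{VW}
|V_L|_1|W_L|_1\leq\eps^{1+o(1)} .
\end{equation}
Let $l\geq0$ be the least integer with $\rho\gamma^l\geq4M|\Om|^{1/2}$. Then $2l=\beta N+O(1)<L$. The operator $Q_l(i\pa)$ has real coefficients because $Q_l$ is even. By \eqref{cheb},
\[
|Q_l(i\pa)W(0)|=\Big|\im\int_\Om Q_lf_*\,dy-\rho\,Q_l(0)\Big|\geq M|\Om|^{1/2}.
\]
The left side is at most $(2l)!\,|Q_l|_1|W_L|_1$. So $|W_L|_1\geq\eps^{\beta+o(1)}$ by \eqref{stirling}. Now \eqref{VW}, \eqref{coef} and Lemma \ref{poly}(ii) give $\|H\|_A\leq\eps^{1-\beta+o(1)}$. By \eqref{flat}, this also bounds $\om^\flat$.

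\emph{Lower bound.} Fix $\delta\in(0,1)$. We first find $f$ with
\begin{equation}\label{flatsource}
\|f\|=o(1),\qquad \|W_f\|_A\leq\eps^{\beta-\delta+o(1)} .
\end{equation}
If $\beta\leq\delta$, take $f=0$. Otherwise put $l:=\lfloor(\beta-\delta)N/2\rfloor$. Let $K$ be the reproducing kernel at the origin for the real even polynomials of degree at most $2l$ in $L^2(\Om)$, and take $f:=i\rho K$. Since $\rho\leq\gamma^{-\beta N/2}$, \eqref{growth} gives $\|f\|\leq CN^n\gamma^{-\delta N/2}=o(1)$. Moreover,
\[
W_f(\xi)=\rho\int_\Om K(y)\big(\cos(\xi\cdot y)-1\big)\,dy .
\]
The terms of degree at most $2l$ in the series of $\cos(\xi\cdot y)-1$ are even and vanish at $y=0$, so they contribute nothing. Hence $\|W_f\|_A\leq C^{l+1}\|f\|/(2l+2)!$, and \eqref{flatsource} follows from \eqref{stirling}.

Lemma \ref{poly}(iii) with $P=i$ gives $h$ with $\|h\|\leq C^N$ and $\|\wh h-i\|_A\leq\eps$. Put $s:=\eps^{1-\beta+2\delta}$. For small $\eps$, the sources $f\pm sh$ lie in $B_M$ and their far fields differ by at least $s$ on $A$. Their intensities differ by
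\[
4s\re(\wh h\,\ov{u_j})=4s\big(W_f+O(\eps)\big)=O(\eps^{1+\delta+o(1)})=o(\eps).
\]
Thus $\om(\eps)\geq\eps^{1-\beta+2\delta}$ for small $\eps$, and $\delta$ is arbitrary.

If no $b_j$ is zero, then $|u_j|\geq c$ on $A$ by \eqref{flatsource}, so the moduli also differ by $o(\eps)$. If $\rho=0$, then $f=0$ and $u_j=b_j$. The same reasoning applies when $b_j\neq0$, and the two moduli are equal when $b_j=0$.
\end{proof}

The case $\rho=0$ contains the strengths $\{0,\tau\}$ used in the first reconstruction scheme of \cite{JLZ}. For these data no H\"older estimate for the far field holds on $B_M$, however far the reference point is from the ball. For the strengths $\{\tau,i\tau\}$, which need the same number of measurements, Theorem \ref{main} gives every H\"older exponent below one.

All our results concern the far field on the measured band, in the maximum norm, with the band fixed as $\eps\to0$. They do not address the further ill-posed step from the far field to the source, or near field data. The exponent in Theorem \ref{main} is explicit, but the constant in its upper bound comes from a compactness argument.

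\end{document}
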